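# Maximum-Likelihood Unigram Tokenisation is ∃ℝ-Complete, Even over a Binary Alphabet

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding a tokeniser that optimally compresses a dataset is NP-complete, even over bounded alphabets. UnigramLM has a different objective: it selects a vocabulary and subword probabilities to maximise the dataset's likelihood, summed over all segmentations. We determine the complexity of optimising this objective exactly. Over a binary alphabet, deciding whether a target likelihood can be reached is complete for ∃ℝ, the existential theory of the reals, whether the vocabulary is chosen or given. The problem is therefore not in NP, unless NP = ∃ℝ. Its discrete part is already hard: picking the optimal vocabulary out of two candidates is ∃ℝ-hard. We also prove that every non-empty compact real algebraic set defined over ℚ is, up to a polynomial change of coordinates, the set of optimal tokenisers for some binary dataset and budget. If the model includes an end-of-string probability, all three results hold over a unary alphabet. Without one, the unary problem is trivial.

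## 1 Introduction

A language model reads text through a tokeniser, which cuts strings of characters into subwords. Two ways of building tokenisers are in wide use. BPE (Sennrich et al., 2016) aims at **compression**. UnigramLM (Kudo, 2018) aims at **likelihood**: it gives each subword a probability and scores a string by summing over its segmentations. It then uses expectation maximisation and pruning to search for the vocabulary and probabilities that make the data most likely. Neither algorithm is guaranteed to reach its optimum.

For compression, the reasons are well understood. The problem is NP-complete (Kozma and Voderholzer, 2024; Whittington et al., 2025; Lim et al., 2025). Kastreva et al. (2025) showed that it remains so over binary alphabets and, for direct tokenisation, over unary ones. They left the complexity of other objectives open. NP-completeness also has a positive side: a compression-optimal tokeniser can in principle be found with a SAT or integer-programming solver. Is the same true for likelihood?

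In this paper, we define the **unigram tokenisation problem** over bounded alphabets and prove four results about its exact optimum.

1. Over a binary alphabet, the decision problem is ∃ℝ-complete, even if the vocabulary is given (Theorem 1). It is thus as hard as deciding whether a system of polynomial equations has a real solution.
2. Over a binary alphabet, outputting an optimal vocabulary is ∃ℝ-hard, even if no probabilities or likelihood values are requested (Theorem 2).
3. The optimal tokenisers of a binary dataset can form a copy of any non-empty compact real algebraic set defined over ℚ (Theorem 3).
4. If the model has an end-of-string probability, these results hold over a unary alphabet (Theorem 4).

These results separate the two objectives, under the assumption that ∃ℝ is not contained in $\mathsf{P}^{\mathsf{NP}}$. Polynomially many calls to a SAT solver then suffice to find an optimal vocabulary for compression, but not for likelihood.

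## 2 Tokenisation

Let $\Sigma$ be an alphabet. A **dataset** $\mathcal D$ is a list of non-empty strings over $\Sigma$, with every string and every repetition written out in full. A **subword** is an element of $\Sigma^+$. A **segmentation** of a string $c$ is a sequence of subwords whose concatenation is $c$.

A **unigram tokeniser** is a finitely supported function $p\colon\Sigma^+\to[0,1]$ whose **mass** $\sigma(p)=\sum_v p(v)$ is at most 1. Its **vocabulary** is $\Sigma\cup\operatorname{supp}(p)$, so characters are always included, though they may have probability zero. It respects the **budget** $K$ if this vocabulary has at most $|\Sigma|+K$ elements. The **weight** of a string is

$$W_p(c)=\sum_{v_1\cdots v_k=c}\ \prod_{i=1}^k p(v_i),$$

where the sum is over all segmentations of $c$.

**Fact 1.** *The segmentations of $c$ into at least $k$ subwords have total weight at most $\sigma(p)^k$. In particular, $W_p(c)\le1$.*

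*Proof.* Splitting off the first subword gives $W_p(c)\le 1$ by induction on $|c|$, the empty string having weight 1. Splitting off the first $k$ subwords then gives the claim. ∎

### 2.1 Likelihood Objectives and their Optimisation

We consider two objectives:

$$\underbrace{\mathcal L(p)=\prod_{c\in\mathcal D}W_p(c),\ \text{ with }\sigma(p)=1}_{\textbf{plain likelihood}},\qquad\underbrace{\mathcal L_{\rm eos}(p)=\prod_{c\in\mathcal D}\big(1-\sigma(p)\big)W_p(c)}_{\textbf{terminated likelihood}}.$$

The plain likelihood is the objective of Kudo (2018), and goes back to the multigram model of Deligne and Bimbot (1995). The terminated likelihood gives the remaining mass to an end-of-string symbol. When that mass is positive, the model is a probability distribution over strings.

Formal work on choosing tokenisers has concentrated on compression. Over binary alphabets, compressed length is now known to be NP-hard to approximate within nearly linear factors (Kastreva et al., 2026; Ion et al., 2026; Baliga et al., 2026). Tempus et al. (2026) approach it through linear-programming relaxations. All the underlying decision problems lie in NP, and we know of no earlier ∃ℝ-hardness result for tokenisation.

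### 2.2 A Note on NP vs. ∃ℝ

The class **∃ℝ** consists of the problems that reduce in polynomial time to deciding whether a system of integer polynomial equations and inequalities has a real solution. We have $\mathsf{NP}\subseteq\exists\mathbb R\subseteq\mathsf{PSPACE}$ (Canny, 1988), and both inclusions are believed to be strict. Schaefer et al. (2024) survey the class.

Its complete problems include training neural networks (Abrahamsen et al., 2021; Bertschinger et al., 2023) and nonnegative matrix factorisation (Shitov, 2016). Such results often come with a **universality theorem** in the sense of Mnëv (1988), which says that solution sets can have essentially arbitrary shape.

Shitov's theorem is the closest to ours. A nonnegative factorisation is a mixture model that reproduces an empirical distribution exactly, and likelihood detects such a perfect fit. This route is not directly available for unigram models. They give weight to infinitely many strings outside the dataset, all their parameters compete for the same unit of mass, and the optimiser may choose which subwords exist.

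## 3 Unigram Tokenisation over Bounded Alphabets

**Definition 1.** *Fix an alphabet and one of the two likelihoods. Given a dataset $\mathcal D$, a budget $K$ and a rational number $\tau$, the **unigram tokenisation decision problem** asks whether some tokeniser within budget has likelihood at least $\tau$. The **fixed-vocabulary** version replaces $K$ by a given vocabulary, which must contain $\operatorname{supp}(p)$. A tokeniser is **optimal** if it maximises the likelihood within budget.*

A subword that does not occur in $\mathcal D$ takes part in no segmentation, and moving its mass to a character cannot lower the likelihood. Optimal tokenisers therefore exist, by compactness. For the same reason, hardness of the decision problem passes from an alphabet to all larger ones.

**Fact 2.** *Over $\Sigma=\{\mathtt a\}$, the plain likelihood is maximised by $p(\mathtt a)=1$.*

*Proof.* Every string then has weight 1, which is maximal by Fact 1. ∎

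**Fact 3.** *All decision problems in Definition 1 are in ∃ℝ. They are in NP if the sum in $W_p$ is replaced by a maximum.*

Fact 3 is proved in App. A. It shows that any hardness beyond NP must come from summing over segmentations. We treat the plain likelihood over two characters in §4, and the terminated likelihood over one character in §5. Together with Fact 2, this classifies both objectives for every alphabet size.

## 4 Binary Unigram Tokenisation is ∃ℝ-Complete

In this section, $\Sigma=\{\mathtt a,\#\}$ and the objective is the plain likelihood.

### 4.1 Guarded Quadratic Systems

**Definition 2.** *A **quadratic system** is a list $f=(f_1,\dots,f_I)$ of non-zero integer polynomials of degree at most two in $t_1,\dots,t_J$. Each variable is declared either **ordinary** or a **switch**.*

- *The **size** of $f$ is $J$ plus the sum of the absolute values of all coefficients.*
- *Its **residual** at $t$ is $\|f(t)\|=\max_e|f_e(t)|$.*
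- *A point $t\in[-1,1]^J$ is **admissible** if every switch equals $\pm1$.*
- *The system is **guarded** if $\|f(t)\|\ge1$ for every $t\in[-1,1]^J$ in which some ordinary variable equals $\pm1$.*

Switches are only used in §4.3.

**Lemma 1.** *It is ∃ℝ-hard to decide whether a guarded quadratic system, without switches and with coefficients bounded by 16, has a zero in $[-1,1]^J$.*

*Proof.* The problem ETR-INV asks whether equations of the forms $\chi_i=1$, $\chi_i+\chi_j=\chi_k$ and $\chi_i\chi_j=1$ have a solution with all $\chi_i\in[\frac12,2]$. It is ∃ℝ-complete (Abrahamsen et al., 2018). Substitute $\chi_i=4u_i$ in each equation. For each $i$, add a variable $u_i'$ and the **range polynomial**

$$16u_i^2-10u_i+4u_i'^2+1=(8u_i-1)(2u_i-1)+4u_i'^2 .$$

It vanishes for some $u_i'\in[-1,1]$ exactly when $u_i\in[\frac18,\frac12]$. Its non-constant part is at least 2 whenever $|u_i|=1$ or $|u_i'|=1$, so the system is guarded. ∎

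### 4.2 The Binary Decision Problem is ∃ℝ-Complete

An unsolvable system can have a doubly exponentially small residual, so the reduction must encode equations exactly. Repeating a subword in the dataset pulls its probability towards a chosen value, but every other string that uses the subword pulls on it too. We arrange for these other pulls to be the same at every solution.

A variable $t$ is stored in a *cell* of four subwords, with probabilities proportional to

$$\frac12\begin{pmatrix}1+t&1-t\\1-t&1+t\end{pmatrix}.$$

The dataset always uses whole rows or whole columns of this matrix, and their sums do not depend on $t$.

We borrow two devices. Forcing subwords through tiers of repeated strings follows Whittington et al. (2025) and Kastreva et al. (2025). The latter also encode objects as polynomial string-lengths, and we use the quadratic part of their encoding. The **Sidon labelling** of $m$ objects gives the $i$-th one the label $i+(2m+1)i^2$. A sum of two labels determines $i+i'$ and $i^2+i'^2$, and hence the unordered pair $\{i,i'\}$.

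**Reduction 1.** Let $f$ be a guarded quadratic system. Let $s$ be the larger of its size and a sufficiently large absolute constant, and put

$$n=s^{20},\qquad R=n^6,\qquad G=4nR,\qquad w=n^{20}.$$

Introduce the constant $t_0=\frac12$. Repeating products where necessary, write

$$f_e=\sum_{l=1}^{\rho_e}\gamma_l\,t_{j_l}t_{j'_l},\qquad\gamma_l\in\{\pm1\},\quad j_l,j'_l\in\{0,\dots,J\},$$

where the signs and indices depend on $e$, and $\sum_e\rho_e\le4s$.

*Cells.* For $0\le j\le J$ and $1\le i\le2n$, the **cell** $(j,i)$ consists of four subwords $v(j,i,r,q)$ with $r,q\in\{0,1\}$. There are $H=8(J+1)n$ cell subwords. A **line** $\lambda=(\lambda_0,\lambda_1)$ is one of the ordered pairs

$$\operatorname{row}(j,i,r)=\big(v(j,i,r,0),v(j,i,r,1)\big),\qquad\operatorname{col}(j,i,q)=\big(v(j,i,0,q),v(j,i,1,q)\big).$$

*Bundles.* A **bundle** of degree $d\in\{1,2\}$ is a list of **terms**, each a set of $d$ lines. It carries $d+1$ multiplicities, numbered $0,\dots,d$, which sum to four times its number of terms. We create the following bundles, where $i\oplus l\in\{1,\dots,n\}$ is addition modulo $n$.

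| Type | One for each | Terms | Multiplicities | Copies |
|---|---|---|---|---|
| row | $j$ and $i,i'\le2n$ | $\{\operatorname{row}(j,i,0)\}$, $\{\operatorname{row}(j,i',1)\}$ | $(4,4)$ | $R$ |
| anchor | $r\in\{0,1\}$ | $\{\operatorname{row}(0,1,r)\}$ | $(3-2r,\,1+2r)$ | $R$ |
| equation | $e$ and $i,i'\le n$ | $\{\operatorname{row}(j_l,i\oplus l,r),\operatorname{row}(j'_l,n+i',r')\}$ for all $l\le\rho_e$ and $r,r'$ with $(-1)^{r+r'}=\gamma_l$ | $(2\rho_e,4\rho_e,2\rho_e)$ | $1$ |
| column | $j$ and $i\le 2n$ | $\{\operatorname{col}(j,i,0)\}$, $\{\operatorname{col}(j,i,1)\}$ | $(4,4)$ | $G-g(j,i)$ |

Copies count as different bundles with their own terms. The two rows of cell $(j,i)$ occur in equally many terms, and $g(j,i)$ is this number. Since $g(j,i)\le2nR+R+4sn\le3nR$, each column bundle has at least $R$ copies. Every cell subword occurs in exactly $G$ terms. The total number $M$ of terms therefore satisfies $M\le HG/2\le n^9$.

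*Lengths.* We identify $\mathtt a^\ell$ with $\ell$. Take Sidon labellings $\alpha$ of the rows and $\beta$ of the bundles. Put $A=40\max\alpha$ and $Q=12\max\beta$. The cell subword $v=v(j,i,r,q)$ has length $Q\,h(v)$, where

$$h(v)=A+3\alpha(\operatorname{row}(j,i,r))+q\in[A,1.1A].$$

All lines of a bundle $b$ have the same non-zero difference $\delta_b=h(\lambda_1)-h(\lambda_0)$. For each term $\mu$ of $b$, and each $0\le k\le d$, define the **key** and the **bundle string**

$$\operatorname{key}(\mu)=Q\Big(10A-\sum_{\lambda\in\mu}h(\lambda_0)\Big)+4\beta(b),\qquad c(b,k)=Q(10A+k\delta_b)+4\beta(b).$$

Let $V$ be the set of keys and cell subwords.

*Dataset.* The **core** contains each key $w$ times, and each $c(b,k)$ as often as multiplicity $k$ of $b$ specifies. It thus has $M(w+4)$ strings. Below, $\sum_c$ and $\prod_c$ range over distinct core strings, and $\nu_c$ is the multiplicity of $c$. Define

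$$(d_c,T_c)=\begin{cases}(1,\ w+4)&\text{if $c$ is a key},\\ \big(d+1,\ \tfrac14\nu_c\,(d+1)!\,(w+4)(4G)^d\big)&\text{if $c$ is a bundle string of degree $d$},\end{cases}$$

$$N=\sum_c\nu_cd_c=M(w+4)+2HG,\qquad Z=2n^{200}+M(w+4),\qquad\Omega=Z+N.$$

The dataset $\mathcal D$ is the core together with $Z$ copies of the string $\#$. If $f$ has $J_{\rm sw}$ switches, the budget and target are

$$K=M+H-4nJ_{\rm sw},\qquad\tau=(Z/\Omega)^Z\,\Omega^{-N}\prod_cT_c^{\nu_c}.$$

This ends the reduction. All lengths and multiplicities are polynomial in $s$, as is the bit-length of $\tau$, so it runs in time polynomial in $s$.

For admissible $t$, define $p_t$ on $V$ by

$$p_t(\operatorname{key}(\mu))=\frac{w+4}{\Omega},\qquad p_t\big(v(j,i,r,q)\big)=\frac{4G}{\Omega}\cdot\frac{1+(-1)^{r+q}t_j}{2}.\tag{1}$$

Its mass is $N/\Omega$. Let $\hat p_t$ extend $p_t$ by $\hat p_t(\#)=Z/\Omega$. The **deficit** of a tokeniser is $\operatorname{def}(p)=\log\tau-\log\mathcal L(p)$, with natural logarithms.

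**Lemma 2 (Forward step).** *If $t$ is admissible and $\|f(t)\|\le\frac12$, then $\hat p_t$ is within budget and $\operatorname{def}(\hat p_t)\le n^3\|f(t)\|^2$.*

**Lemma 3 (Backward step).** *Let $p$ be a tokeniser within budget with $\operatorname{def}(p)\le1$. Then $\operatorname{def}(p)\ge0$, and there is an admissible $t$ such that $p$ has the same vocabulary as $\hat p_t$ and $\|f(t)\|^2\le\operatorname{def}(p)$. If $\operatorname{def}(p)=0$, then $p=\hat p_t$.*

*Proof sketch.* Full proofs are in Apps. C and D. The forward step is a calculation. For the backward step, the copies of $\#$ make all other subwords improbable, so that long segmentations contribute little. The repeated keys then take up all but at most $H$ places in the vocabulary. The remaining subwords can give shortcuts in only $O(H^{3/2})$ bundles, whereas each equation has $n^2$ bundles. Every equation therefore holds approximately, and guardedness forces the intended vocabulary. With the vocabulary known, the same inequality has no additive error and gives the exact statement. ∎

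**Theorem 1.** *For the plain likelihood over a binary alphabet, the unigram tokenisation decision problem is ∃ℝ-complete. So is its fixed-vocabulary version.*

*Proof.* Membership is Fact 3. For hardness, apply Reduction 1 to a system from Lemma 1. If $f(t)=0$, then $\mathcal L(\hat p_t)\ge\tau$ by Lemma 2. If $\mathcal L(p)\ge\tau$, then Lemma 3 gives a zero of $f$ in the cube. Both directions also hold with the vocabulary fixed to $\Sigma\cup V$, which is within budget because there are no switches. ∎

### 4.3 Selecting an Optimal Vocabulary is ∃ℝ-Hard

Theorem 1 compares a real number with a threshold. One might hope that the vocabulary, which is a discrete object, is easier to find.

**Theorem 2.** *For the plain likelihood over a binary alphabet, the following problem is ∃ℝ-hard. We are given a dataset, a budget and two vocabularies, one of which is promised to be the vocabulary of every optimal tokeniser. We must decide whether it is the first.*

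*Consequently, no polynomial-time algorithm with an NP oracle finds an optimal vocabulary, unless $\exists\mathbb R\subseteq\mathsf P^{\mathsf{NP}}$.*

*Proof.* We use the following special case of Jeronimo et al. (2013, Theorem 1). Take an integer polynomial of degree at most four, in at most $s_0$ variables, with coefficients bounded by $s_0^2$. If its minimum over the cube $[-1,1]\times\dots\times[-1,1]$ is positive, then that minimum is at least $2^{-2^{O(s_0)}}$.

Let $F$ be a system in variables $u$ built as in the proof of Lemma 1. Let $s_0$ bound its size and exceed a large absolute constant. Apply the bound to $\sum_eF_e^2$. If $F$ has no zero in the cube, we get

$$\|F(u)\|\ge2^{-2^{O(s_0)}}\quad\text{throughout the cube.}\tag{2}$$

Write $F_e=F_e^*+a_e$, where $a_e$ is the constant term, and put $m=s_0^2$. Add a switch $t_\star$ and ordinary variables $z_0,\dots,z_m$, which form a standard repeated-squaring chain. Let $f$ consist of

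$$2F_e^*(u)+a_e(1+t_\star)\ \ \text{for all }e,\qquad4z_0-1,\qquad4z_{i+1}-z_i^2\ \ \text{for }i<m,\qquad(1-t_\star)z_m .$$

This system is guarded. If a coordinate of $u$ is $\pm1$, its modified range polynomial is at least 4. If $z_i=\pm1$, the polynomial defining $z_i$ has absolute value at least 3.

Apply Reduction 1. For admissible $t$ with $\|f(t)\|<1$, all ordinary variables lie in $(-1,1)$. The vocabulary of $\hat p_t$ then depends only on the sign of $t_\star$. These two vocabularies, $\mathcal S^+$ and $\mathcal S^-$, are our candidates.

The chain has a unique exact solution, and it satisfies $0<z_m\le4^{-2^m}$. Together with $u=0$ and $t_\star=-1$, this gives residual at most $2^{-2^m}$. By Lemmas 2 and 3, every optimal tokeniser thus has the vocabulary of some $\hat p_t$ with

$$\|f(t)\|\le n^{3/2}\,2^{-2^m}<1.\tag{3}$$

If $F$ has a zero in the cube, then $f$ has an admissible zero with $t_\star=1$. The optimal deficit is then 0, so every optimal tokeniser is $\hat p_t$ for a zero $t$ of $f$. Such a zero has $z_m>0$, and hence $t_\star=1$. The vocabulary is $\mathcal S^+$.

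If $F$ has no zero in the cube, then $t_\star=1$ would give $\|f(t)\|\ge2\|F(u)\|$. As $n$ is polynomial in $s_0$, this contradicts (2) and (3). So $t_\star=-1$, and the vocabulary is $\mathcal S^-$. ∎

### 4.4 Optimal Tokenisers are Universal

**Theorem 3.** *Let $\mathcal X\subset\mathbb R^k$ be a non-empty compact set defined by polynomial equations with rational coefficients. There are a binary dataset and a budget for which, under the plain likelihood:*

1. *all optimal tokenisers have the same vocabulary;*
2. *a polynomial map with rational coefficients sends $\mathcal X$ bijectively onto the set of optimal tokenisers;*
3. *each coordinate of the inverse map is an affine function, with rational coefficients, of one subword's probability.*

*In particular, the set of optimal tokenisers is homeomorphic to $\mathcal X$.*

*Proof.* After a rational rescaling, assume $\mathcal X\subset(-1,1)^k$. Let $\mathcal X$ be defined by non-zero integer polynomials of degree at most $d$ in $y_1,\dots,y_k$. Introduce an ordinary variable $t_{\mathfrak m}$ for each monomial $\mathfrak m$ of degree between 1 and $d$. Let $f$ contain all polynomials $t_{\mathfrak my_i}-t_{\mathfrak m}t_{y_i}$ with $\deg\mathfrak m<d$. Add the defining polynomials of $\mathcal X$, rewritten as affine functions of the $t_{\mathfrak m}$.

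The real zeros of $f$ are exactly the points $(\mathfrak m(y))_{\mathfrak m}$ with $y\in\mathcal X$. They all lie in the open cube, so the residual has a positive minimum on the cube's boundary. Multiplying $f$ by a large integer makes it guarded.

Apply Reduction 1. By Lemmas 2 and 3, the optimal tokenisers are exactly the $\hat p_t$ with $f(t)=0$. The three claims now follow from (1). ∎

**Corollary 1.** *For some binary dataset and budget, the plain likelihood has a unique optimal tokeniser, and one of its probabilities cannot be expressed by radicals.*

*Proof.* Take $\mathcal X=\{y\in\mathbb R:y^5-y-1=0\}$. This polynomial has one real root and Galois group $S_5$. ∎

## 5 With Termination, Unary Unigram Tokenisation is ∃ℝ-Complete

The core of Reduction 1 is already unary. The character $\#$ only serves to absorb probability mass. Under the terminated likelihood, one long unary string can do the same.

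**Reduction 2.** Build the core as in Reduction 1. Let $L=11AQ+1$, which is odd and longer than every core string. Add $Z_0=n^{200}$ copies of $\mathtt a^L$ to the core. The budget is $K+1$ and the target is $\Lambda\tau$, where

$$\Lambda=(Z_0/Z)^{Z_0}(1-Z_0/Z)^{Z-Z_0}.$$

**Theorem 4.** *Theorems 1–3 and Corollary 1 hold for the terminated likelihood over a unary alphabet, with all strings written out in full.*

*Proof sketch.* The full proof is in App. E. A nearly optimal tokeniser must spend its extra subword on $\mathtt a^L$. Once mass is divided optimally between this subword and the end-of-string symbol, what remains is the objective of Reduction 1 with a small perturbation. The backward step in App. D allows for this perturbation. ∎

## 6 Conclusion and Limitations

We classified exact maximum-likelihood unigram tokenisation for every alphabet size. It is trivial for the plain likelihood over one character, and ∃ℝ-complete in every other case. This answers the question of Kastreva et al. (2025) about other objectives for the objective behind UnigramLM.

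Our results concern exact optima in the worst case. If a relative error of $2^{-\text{poly}}$ in the likelihood is tolerated, the decision problem has NP certificates (App. A), and the two vocabularies in Theorem 2 can be extremely close in quality. Our instances use long subwords, and their size is a polynomial of very high degree, which we have not tried to reduce. The results therefore do not predict how UnigramLM behaves on natural text. We leave open whether ∃ℝ-hardness persists for subwords of bounded length over large alphabets, and which conditions on a corpus make the likelihood easy to maximise.

## A Proof of Fact 3

**Membership in ∃ℝ.** For each $v$ that is a character or a substring of the dataset, introduce real variables $p_v,b_v$ with $b_v^2=b_v$ and $0\le p_v\le b_v$. Impose the mass constraint. Impose either $\sum_{|v|\ge2}b_v\le K$, or $b_v=0$ outside the given vocabulary. For each string $c$, add variables satisfying

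$$W_{c,0}=1,\qquad W_{c,k}=\sum_{i<k}W_{c,i}\,p_{c_{i+1}\cdots c_k}.$$

Then $W_{c,|c|}=W_p(c)$. One more inequality compares the likelihood with $\tau$. The system has polynomial size.

**Maximum in place of sum.** A certificate lists one segmentation per string, respecting the budget or the given vocabulary. For fixed segmentations, the best probabilities are the relative frequencies, counting the end-of-string symbol if there is one. The resulting likelihood is a rational number of polynomial bit-length.

**The approximate version.** We also justify the remark in §6. Treat the end-of-string probability, if present, as one more coordinate of $p$. The likelihood is then a polynomial with nonnegative coefficients, of degree at most $2\ell$, where $\ell$ is the dataset's total length.

Suppose an optimal $p$ has $m$ non-zero coordinates, and let $0<\delta<1$. Round each $(1-\delta)p(v)$ up to a multiple of $1/\lceil m/\delta\rceil$. The total is at most 1, and we give any leftover mass to a character. The likelihood is multiplied by at least $(1-\delta)^{2\ell}$. The new tokeniser has size polynomial in $\ell$ and $\log(1/\delta)$, and serves as a certificate. ∎

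## B Proof that the String-lengths in Reduction 1 Behave as Intended

Keys have lengths in $[7.8AQ,9.1AQ]$, and bundle strings in $[9.9AQ,10.2AQ]$. Those belonging to bundle $b$ are congruent to $4\beta(b)\in(0,Q/3]$ modulo $Q$. Cell subwords are distinct multiples of $Q$. All these lengths are multiples of 4.

Different terms of one bundle have different keys. In degree one, their first subwords $\lambda_0$ differ. In degree two, they are different pairs of rows, because $\rho_e\le n$, and $\alpha$ is a Sidon labelling. Hence $|V|=M+H$.

**Lemma 4.**

1. *No segmentation of a core string contains two keys.*
2. *The only segmentation of a key over $V$ is the key itself.*
3. *The segmentations of $c(b,k)$ over $V$ are exactly the following. Choose a term $\mu$ of $b$ and a subword $\lambda_{q_\lambda}$ from each line $\lambda\in\mu$, with $\sum_\lambda q_\lambda=k$. Arrange these subwords and $\operatorname{key}(\mu)$ in any order.*
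4. *If core strings $c_1,\dots,c_4$ belong to bundles $b_1,\dots,b_4$ and $c_1+c_2=c_3+c_4$, then $\{b_1,b_2\}=\{b_3,b_4\}$.*

*Proof.* Part 1 follows from the length ranges. By the residues modulo $Q$, a segmentation over $V$ of a core string of $b$ then contains exactly one key. That key is $\operatorname{key}(\mu)$ for a term $\mu$ of $b$.

Two keys of one bundle differ by at most $0.2AQ$, which is shorter than any cell subword. This proves part 2.

For part 3, the cell subwords must have total length $Q\big(\sum_{\lambda\in\mu}h(\lambda_0)+k\delta_b\big)$. In degree one, this is the length of $\lambda_k$, which is too short for two cell subwords. In degree two, with rows $\lambda$ and $\lambda'$, it equals

$$Q\big(2A+3(\alpha(\lambda)+\alpha(\lambda'))+k\big)\in[2AQ,\,2.2AQ].\tag{4}$$

So exactly two cell subwords are used. After dividing by $Q$ and subtracting $2A$, the residue modulo 3 shows that their column indices sum to $k$. The Sidon property then shows that their rows are $\lambda$ and $\lambda'$. Conversely, every listed choice has the right length.

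For part 4, reduce modulo $Q$. Since $8\max\beta<Q$, we get $\beta(b_1)+\beta(b_2)=\beta(b_3)+\beta(b_4)$, and the Sidon property applies. ∎

For any tokeniser $p$, we use the normalised quantities

$$\kappa_\mu=\frac{\Omega\,p(\operatorname{key}(\mu))}{w+4},\qquad x(v)=\frac{\Omega\,p(v)}{4G}\ \text{ for cell subwords }v,\qquad\theta_c=\frac{\Omega^{d_c}W_p(c)}{T_c}.$$

We abbreviate $x(v(j,i,r,q))$ to $x(j,i,r,q)$. Let $\theta_c^\circ$ be the part of $\theta_c$ that comes from segmentations over $V$. Let $\varepsilon_c=\theta_c-\theta_c^\circ\ge0$ be the **excess**. By Lemma 4,

$$\theta^\circ_{\operatorname{key}(\mu)}=\kappa_\mu,\qquad\sum_k\nu_{c(b,k)}\,\theta^\circ_{c(b,k)}\,z^k=4\sum_{\mu\in b}\kappa_\mu\prod_{\lambda\in\mu}\big(x(\lambda_0)+x(\lambda_1)z\big),\tag{5}$$

where the second equation is an identity of polynomials in $z$.

## C Proof of the Forward Step (Lemma 2)

Each switch sets half of its $8n$ cell subwords to probability zero, so $\hat p_t$ is within budget. There is no excess, and every $\kappa_\mu$ equals 1. By the definition of $\tau$,

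$$\operatorname{def}(\hat p_t)=-\sum_c\nu_c\log\theta_c^\circ .$$

In (5), the factor contributed by $\operatorname{row}(j,i,r)$ is

$$\frac{1+z}2+(-1)^rt_j\,\frac{1-z}2,$$

and the same holds for a column, with $q$ in place of $r$. Row and column bundles therefore give $4+4z$. The anchor bundles give $3+z$ and $1+3z$. So $\theta^\circ_c=1$ for all their strings.

In an equation bundle, the two terms for product $l$ have opposite values of $r$ and of $r'$. Their parts that are linear in $t$ cancel, and the right-hand side of (5) is

$$2\rho_e(1+z)^2+2f_e(t)(1-z)^2 .$$

The three strings of this bundle thus have

$$\theta^\circ_{c(b,0)}=\theta^\circ_{c(b,2)}=1+\frac{f_e(t)}{\rho_e},\qquad\theta^\circ_{c(b,1)}=1-\frac{f_e(t)}{\rho_e}.\tag{6}$$

There are at most $s$ equations, and $-\log(1-u)\le\frac43u$ for $0\le u\le\frac14$. Hence

$$\operatorname{def}(\hat p_t)=-4n^2\sum_e\rho_e\log\Big(1-\frac{f_e(t)^2}{\rho_e^2}\Big)\le6sn^2\|f(t)\|^2\le n^3\|f(t)\|^2.\qquad∎$$

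## D Proof of the Backward Step (Lemma 3)

We prove one lemma that serves both reductions. Throughout, $O(\cdot)$ and $o(\cdot)$ refer to $s\to\infty$, uniformly in $f$ and $p$. Recall that

$$s=n^{0.05},\qquad H=O(n^{1.05}),\qquad M\le n^9,\qquad N\le n^{30},\qquad\Omega=\Theta(n^{200}).$$

Since $T_c\ge1$ and $(Z/\Omega)^Z\ge e^{-N}$, we also have

$$\tau\ge(e\Omega)^{-N}.\tag{7}$$

Let $L=11AQ+1$. Call $p$ **short** if it is supported on unary subwords of length less than $L$, respects the budget $K$, and has mass $\sigma\le\frac12$. For such a $p$, put $\omega=W_p(\mathtt a^L)$, so that $\omega\le\sigma^2$ by Fact 1. Define

$$\Phi(p)=(1-\sigma+\omega)^Z\prod_cW_p(c)^{\nu_c},\qquad\xi=\log\tau-\log\Phi(p).$$

**Lemma 5.** *Let $p$ be short, with $\xi\le1$. Then $\xi\ge0$, and there is an admissible $t$ with $\operatorname{supp}(p)\setminus\{\mathtt a\}=\operatorname{supp}(p_t)$ and $\|f(t)\|^2\le\xi$. If $\xi=0$, then $p=p_t$.*

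*Proof of Lemma 3 from Lemma 5.* Let $p'$ be the restriction of $p$ to the subwords $\mathtt a^\ell$ with $\ell<L$. We have $p(\#)\le1-\sigma(p')$. If $\sigma(p')>\frac12$, then $\mathcal L(p)\le2^{-Z}$, which contradicts (7) and $\operatorname{def}(p)\le1$. So $p'$ is short, and $\mathcal L(p)\le\Phi(p')$ gives $\xi\le\operatorname{def}(p)$.

Now apply Lemma 5 to $p'$. Step ④ below shows that $p'$ exhausts the budget, so $p$ has no further subword except $\#$. All claims follow. ∎

We prove Lemma 5 in five steps:

- ① the mass of $p$ is small;
- ② every key is in the support;
- ③ one penalty controls both the likelihood and the residual;
- ④ the support is the intended one, apart from $\mathtt a$;
- ⑤ the character $\mathtt a$ does not help, which gives the exact bound.

Call a subword **foreign** if it lies in $\operatorname{supp}(p)\setminus V$. Let $Y=\Omega\sigma$. Let $Y'$ and $Y_{\rm f}$ be $\Omega$ times the mass of the non-key subwords and of the foreign subwords, respectively.

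Put $\psi(\theta)=\frac{(\theta-1)^2}{2(\theta+1)}$. For $\theta>0$, we have $\theta-1-\log\theta=\int_1^\theta\frac{u-1}u\,du\ge\psi(\theta)$. Also, $\psi'(\theta)=\frac12-\frac2{(\theta+1)^2}\ge-\frac32$ for $\theta\ge0$. Together, these give

$$\log\theta_c\le\theta_c^\circ-1-\psi(\theta_c^\circ)+3\varepsilon_c.\tag{8}$$

Fact 1 also gives the crude bound $\log\theta_c\le3\log\Omega$.

**Step ①.** *We have $Y\le n^{31}$, $\Omega\omega=o(1)$, and*

$$Y-N\le\xi+\Omega\omega+\sum_c\nu_c\log\theta_c.\tag{9}$$

*Proof.* Since $\omega\le\sigma^2\le\sigma/2$, Fact 1 gives $\Phi(p)\le e^{-Z\sigma/2}$. With (7) and $\xi\le1$, this yields $Y=O(N\log n)\le n^{31}$. Hence $\Omega\omega\le Y^2/\Omega=o(1)$.

By the definition of $\tau$,

$$-\xi=Z\log\frac{(1-\sigma+\omega)\Omega}{Z}+\sum_c\nu_c\log\theta_c .$$

Since $\log u\le u-1$, the first summand is at most $N-Y+\Omega\omega$. ∎

**Step ②.** *Every $\kappa_\mu$ lies in $[\frac12,2]$, and $Y'\le4Gn^2$. In particular, $\sum_vx(v)\le n^2$.*

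*Proof.* A non-trivial segmentation of a key has at least two subwords. So the sum of $\nu_c\varepsilon_c$ over all keys is at most $MY^2/\Omega=o(1)$.

In (9), apply (8) to the keys and the crude bound to the bundle strings, whose multiplicities sum to $4M$. Substitute

$$Y-N=(w+4)\sum_\mu(\kappa_\mu-1)+Y'-2HG,$$

and use $\kappa_\mu\ge0$. We obtain

$$w\sum_\mu\psi(\kappa_\mu)+Y'\le1+4M+2HG+12M\log\Omega+o(1)=O(HG\log n).$$

The right-hand side is at most $4Gn^2$, which is $o(w)$. Thus every $\psi(\kappa_\mu)$ is $o(1)$, and both claims follow. ∎

We now read a point $t\in[-1,1]^J$ from $p$. Let $\tilde t_j=2x(j,1,0,0)-1$. For $j\ge1$, if $|\tilde t_j|\ge1$ or some cell subword of variable $j$ has probability zero, let $t_j$ be an element of $\{\pm1\}$ nearest to $\tilde t_j$. Otherwise let $t_j=\tilde t_j$. As always, $t_0=\frac12$.

For a set $B$ of bundles, the **counted** strings are all keys together with the bundle strings of bundles outside $B$. Define

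$$P_B=\sum_{c\text{ counted}}\nu_c\,\psi(\theta_c^\circ),\qquad E_B=\sum_{c\text{ counted}}\nu_c\,\varepsilon_c .$$

Note that $t$ does not depend on $B$.

**Step ③.** *Let $|B|\le n^2/2$, and put $\eta=\sqrt{P_B}/n^2$. Then:*

- *(a) $\kappa_\mu=1+O(\sqrt{P_B/w})$ for all terms, and $x(j,i,r,q)=\frac12\big(1+(-1)^{r+q}t_j\big)+O(\eta)$ for all cell subwords;*
- *(b) if $P_B\le n^2$, then $\|f(t)\|=O(s\sqrt{P_B}/n)$;*
- *(c) $\frac12P_B+Y_{\rm f}\le\xi+\Omega\omega+3E_B+O(s|B|\log n)$.*

*Proof.* (a) A key has multiplicity $w$ and $\kappa_\mu\le2$. Hence $(\kappa_\mu-1)^2\le6\psi(\kappa_\mu)\le6P_B/w$.

Each bundle of degree one has at least $R/2$ copies outside $B$. For each position $k$, one of these copies therefore has $\psi(\theta^\circ_{c(b,k)})\le2P_B/R$. By (5) and Step ②, $\theta^\circ_{c(b,k)}\le8n^2$. So

$$|\theta^\circ_{c(b,k)}-1|=O\big(n\sqrt{P_B/R}\big)=O(\eta).$$

Replacing each $\kappa_\mu$ by 1 changes $\theta^\circ_{c(b,k)}$ by $O(n^2\sqrt{P_B/w})=O(\eta)$. The row, column and anchor bundles thus give, for all indices,

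$$\begin{aligned}x(j,i,0,q)+x(j,i',1,q)&=1+O(\eta),\\ x(j,i,r,0)+x(j,i,r,1)&=1+O(\eta),\\ x(0,1,0,0)&=\tfrac34+O(\eta).\end{aligned}$$

Every $x(j,i,r,q)$ is linked to $x(j,1,0,0)$ by at most three of these relations. This proves (a) with $\tilde t_j$ in place of $t_j$, and shows $\tilde t_0=\frac12+O(\eta)$.

Since $x\ge0$, it follows that $|\tilde t_j|\le1+O(\eta)$. If some $x(j,i,r,q)$ vanishes, then $|\tilde t_j|=1+O(\eta)$. In every case $t_j=\tilde t_j+O(\eta)$, which proves (a).

(b) Here $\eta\le1$. By (a), (5) and (6), each bundle $b$ of equation $e$ satisfies

$$\theta^\circ_{c(b,0)}=1+f_e(t)/\rho_e+O(\eta)=O(1).$$

At least $n^2/2$ of these bundles lie outside $B$, so one has $\psi(\theta^\circ_{c(b,0)})\le2P_B/n^2$. For that bundle, $|\theta^\circ_{c(b,0)}-1|=O(\sqrt{P_B}/n)$. Since $\rho_e\le4s$, claim (b) follows.

(c) Write $m_\lambda=x(\lambda_0)+x(\lambda_1)$. Setting $z=1$ in (5) gives

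$$\sum_c\nu_c(\theta^\circ_c-1)=w\sum_\mu(\kappa_\mu-1)+4\sum_\mu\Big(\kappa_\mu\prod_{\lambda\in\mu}m_\lambda-1\Big).$$

Since each cell subword occurs in exactly $G$ terms,

$$Y-N=Y_{\rm f}+(w+4)\sum_\mu(\kappa_\mu-1)+4\sum_\mu\sum_{\lambda\in\mu}(m_\lambda-1).$$

When we subtract these equations, all first-order terms cancel:

$$\sum_c\nu_c(\theta_c^\circ-1)-(Y-N)=4\sum_\mu\Delta_\mu-Y_{\rm f},\tag{10}$$

where

$$\Delta_\mu=\begin{cases}(\kappa_\mu-1)(m_\lambda-1)&\text{if }\mu=\{\lambda\},\\(\kappa_\mu-1)(m_\lambda m_{\lambda'}-1)+(m_\lambda-1)(m_{\lambda'}-1)&\text{if }\mu=\{\lambda,\lambda'\}.\end{cases}$$

By (a), $m_\lambda=1+O(\eta)$, and by Step ②, $m_\lambda\le n^2$. At most $8sn^2$ terms have degree two. Hence

$$\sum_\mu|\Delta_\mu|=O\big(M\sqrt{P_B/w}\cdot n^2\eta\big)+O(sn^2\eta^2)=O\Big(\frac1n+\frac s{n^2}\Big)P_B\le\frac{P_B}8 .$$

In (9), apply (8) to the counted strings. For the other strings, use $\log\theta_c\le(\theta_c^\circ-1)+1+3\log\Omega$. Their multiplicities sum to at most $32s|B|$. Substituting (10) gives (c). ∎

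**Step ④.** *The point $t$ is admissible, and $\operatorname{supp}(p)\setminus\{\mathtt a\}=\operatorname{supp}(p_t)$. This set has exactly $K$ elements.*

*Proof.* By Step ②, all $M$ keys are in the support. The set $U$ of non-key subwords in the support therefore has at most $H+1$ elements.

Call a bundle **spoiled** if one of its bundle strings has a segmentation into at most two subwords of $\operatorname{supp}(p)$, at least one of them foreign. Let $B$ be the set of spoiled bundles.

*Few bundles are spoiled.* Consider the possible forms of such a segmentation of a string $c$.

- **$c=u$ or $c=2u$, with $u\in U$.** This accounts for at most $2|U|$ bundles.
- **$c=u+u'$, with distinct $u,u'\in U$.** Choose one such pair for each of these bundles, and view the pairs as edges of a simple graph on $U$, as in Erdős and Newman (1977). A four-cycle would give $c_1+c_2=c_3+c_4$ for strings of four different bundles, contradicting Lemma 4(4). A graph on $U$ without four-cycles has $O(|U|^{3/2})$ edges (Kővári et al., 1954).
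- **$c=u+y$, where $y$ is a key of another bundle.** If also $c'=u+y'$ for a bundle string $c'$ and a key $y'$, then $c+y'=c'+y$. By Lemma 4(4), $c$ and $c'$ lie in the same bundle. This case accounts for at most $|U|$ bundles.
- **$c=u+y$, where $y$ is a key of the same bundle.** In degree one, $u$ would be a cell subword, so the degree is two. By (4), $u$ determines the term's pair of rows. For each of the at most $4s$ products $(e,l)$, this pair determines at most one bundle. This case accounts for at most $4s|U|$ bundles.

Thus $|B|=O(H^{3/2})=O(n^{1.575})$, and Step ③ applies.

*Counted strings have little excess.* By Fact 1, segmentations of $c$ with more than $d_c$ subwords add at most $Y^{d_c+1}/\Omega\le n^{124}/\Omega$ to $\varepsilon_c$. Their total contribution to $E_B$ is at most $Nn^{124}/\Omega=o(1)$.

By the definition of $B$, the only other excess of a counted string comes from three-subword segmentations in equation bundles. Each contains a foreign subword and, by Lemma 4(1), a non-key subword in another position. These two determine the third subword, whose probability is at most $2(w+4)/\Omega$ by Step ②. There are six choices of the two positions. So the contribution to $\nu_c\varepsilon_c$ is at most

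$$\frac{6\,Y_{\rm f}\,Y'\cdot2(w+4)}{24(w+4)G^2}\le\frac{2n^2}G\,Y_{\rm f}.$$

There are at most $3sn^2$ such strings, and $G=4n^7$. Hence $E_B\le o(1)+o(1)\,Y_{\rm f}$.

*The budget is exhausted.* Step ③(c) now gives $P_B=O(sn^{1.575}\log n)\le n^{1.7}$. So $\eta=o(1)$, and Step ③(b) gives $\|f(t)\|=O(n^{-0.1})<1$.

As $f$ is guarded, $|t_j|<1$ for each ordinary variable. By the definition of $t$, all cell subwords of these variables have positive probability. By Step ③(a), so do those of variable 0, and so does at least one subword in each row of each switch cell.

Together with the keys, we have found $M+H-4nJ_{\rm sw}=K$ subwords. The support therefore contains nothing else, except possibly $\mathtt a$. Each switch thus has a cell subword of probability zero, so $t_j=\pm1$ and $t$ is admissible. By Step ③(a), the subwords present for a switch are those with $(-1)^{r+q}=t_j$. This is exactly the support of $p_t$. ∎

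**Step ⑤.** *We have $\xi\ge0$ and $\|f(t)\|^2\le\xi$. If $\xi=0$, then $p=p_t$.*

*Proof.* By Step ④, the only possible foreign subword is $\mathtt a$, so $Y_{\rm f}=\Omega\,p(\mathtt a)$. Core strings and subwords in $V$ have lengths divisible by 4. A segmentation of a core string that uses $\mathtt a$ must therefore have at least four subwords. Hence

$$\varepsilon_c\le\Omega^3\sum_{k\ge4}k\,p(\mathtt a)\,\sigma^{k-1}=O(Y^3/\Omega)\,Y_{\rm f}.$$

Since $L$ is odd, every segmentation of $\mathtt a^L$ of positive weight uses $\mathtt a$. So

$$\Omega\omega\le\Omega\sum_{k\ge2}k\,p(\mathtt a)\,\sigma^{k-1}=O(Y/\Omega)\,Y_{\rm f}.$$

Together, these bounds give $\Omega\omega+3E_\varnothing\le\frac12Y_{\rm f}$. Step ③(c) with $B=\varnothing$ now yields

$$P_\varnothing+Y_{\rm f}\le2\xi .$$

Thus $\xi\ge0$, and Step ③(b) gives $\|f(t)\|=O(s\sqrt\xi/n)\le\sqrt\xi$. If $\xi=0$, then $Y_{\rm f}=P_\varnothing=0$, and Step ③(a) gives $p=p_t$. This completes the proof of Lemma 5. ∎

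## E Proof of Theorem 4

For Reduction 2, define $\operatorname{def}(p)=\log(\Lambda\tau)-\log\mathcal L_{\rm eos}(p)$. Let $\hat p_t$ now extend $p_t$ by $\hat p_t(\mathtt a^L)=Z_0/\Omega$. The proofs in §4 use only Fact 3, formula (1) and Lemmas 1–3. It therefore suffices to prove Lemmas 2 and 3 with these definitions.

The dataset has $Z_0+M(w+4)=Z-Z_0$ strings. Writing $\pi=1-\sigma(p)$ and $W=W_p(\mathtt a^L)$, we have

$$\mathcal L_{\rm eos}(p)=\pi^{Z-Z_0}\,W^{Z_0}\prod_cW_p(c)^{\nu_c}.$$

**Forward step.** Under $\hat p_t$, we have $\pi=(Z-Z_0)/\Omega$. Since $L$ is odd and all lengths in $V$ are even, $W=Z_0/\Omega$. So $\pi^{Z-Z_0}W^{Z_0}=\Lambda(Z/\Omega)^Z$, and the deficit is the one computed in App. C. The extra subword is covered by the extra unit of budget.

**Backward step.** Let $p$ be within budget, with $\operatorname{def}(p)\le1$. Let $p'$ be its restriction to lengths below $L$, and put $\sigma=\sigma(p')$ and $\omega=W_{p'}(\mathtt a^L)\le\sigma^2$. Then $W=p(\mathtt a^L)+\omega$, so

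$$\pi+W\le1-\sigma+\omega.\tag{11}$$

We first exclude two cases.

- If $p(\mathtt a^L)=0$, then $\pi W\le(1-\sigma)\sigma^2\le\frac4{27}<\frac16$.
- If $\sigma>\frac12$, then $\sigma(1-\sigma)\ge\pi/2$. By (11), $\pi W\le\pi(1-\frac32\pi)\le\frac16$.

In either case, $\mathcal L_{\rm eos}(p)\le6^{-Z_0}$. However, $\Lambda\ge2^{-Z}$ and (7) give

$$\mathcal L_{\rm eos}(p)\ge\Lambda\tau/e\ge4^{-Z_0}e^{-O(N\log n)}>6^{-Z_0},$$

a contradiction. So $\mathtt a^L$ uses one unit of the budget and $\sigma\le\frac12$. This means that $p'$ is short.

The weighted AM–GM inequality gives $\pi^{Z-Z_0}W^{Z_0}\le\Lambda(\pi+W)^Z$, with equality only if $W=\frac{Z_0}Z(\pi+W)$. By (11), $\mathcal L_{\rm eos}(p)\le\Lambda\Phi(p')$, and so $\xi\le\operatorname{def}(p)$.

Lemma 5 now gives $\operatorname{def}(p)\ge0$ and an admissible $t$ with $\|f(t)\|^2\le\operatorname{def}(p)$. By Step ④, $p'$ and $\mathtt a^L$ exhaust the budget, so $p$ has the vocabulary of $\hat p_t$.

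Finally, suppose $\operatorname{def}(p)=0$. Then $\xi=0$, so $p'=p_t$, $\omega=0$ and $\pi+W=Z/\Omega$. Equality must hold in the AM–GM inequality, which gives $p(\mathtt a^L)=Z_0/\Omega$. Hence $p=\hat p_t$. ∎
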